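# A projection descent method with a negative weight for solving variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bnouhachem, Ansari and Wen correct an iterate along a linear combination, with weights $\beta_1$ and $\beta_2$, of the forward-backward-forward direction and the extragradient direction. Their analysis requires nonnegative weights. We ask whether convergence requires them too.

We consider the version with one predictor, fixed steps and $\beta_1+\beta_2\ge1$, for operators that are monotone and Lipschitz continuous on the whole space. We prove that sufficiently small prediction steps drive the residual to zero on every solvable problem if and only if $\beta_1+\beta_2<2$ and $0\le\beta_2<2$. Thus $\beta_1$ may be negative, although Fejér monotonicity is then lost. In this new range the residual of the last iterate is $o(k^{-1/2})$ if the solution set is bounded, and the iterates converge R-linearly under an error bound. In contrast, the original self-adaptive two-predictor algorithm, with its published test parameters and $\beta_1+\beta_2>0$, can fail whenever one of the weights is negative.

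**MSC:** 49J40; 65K15

**Keywords:** variational inequalities; monotone operators; projection method; extragradient method; negative weights

## 1 Introduction

Many projection methods for a variational inequality with operator $T$ and feasible set $K$ start from the predictor
$$\tilde u^k=P_K[u^k-\rho T(u^k)]$$
and then move $u^k$ along one of two directions. The extragradient method of Korpelevich [1] uses $\rho T(\tilde u^k)$. The methods of He [2] and Tseng [3] use
$$d_1^k=(u^k-\tilde u^k)-\rho\big(T(u^k)-T(\tilde u^k)\big).$$
The two directions were compared by He, Yuan and Zhang [4], and their ergodic rates were obtained in [5]. Building on the two-predictor scheme of Fu [6], Bnouhachem, Ansari and Wen [7] proposed a linear combination of them.

No sign condition on the weights is stated in [7], but the proof multiplies an inequality by each weight. It therefore covers nonnegative weights, for which the distance to every solution decreases. It is natural to ask which linear combinations actually give a convergent method. Sharp parameter ranges have recently been studied for reflected and golden ratio methods [8, 9], but we know of no result on negative weights in this combination.

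In this paper we study the iteration
$$u^{k+1}=P_K\big[u^k-\beta_1d_1^k-\beta_2\rho T(\tilde u^k)\big]$$
with a unit or over-relaxed correction, that is, with $\beta_1+\beta_2\ge1$. Let $T$ be monotone and Lipschitz continuous on $\mathbb R^n$. We show that small prediction steps make the residual tend to zero on all solvable problems exactly when
$$\beta_1+\beta_2<2,\qquad 0\le\beta_2<2 .$$
For example, on the line $\beta_1+\beta_2=1$, Tseng's method is $\beta_2=0$ and Korpelevich's method is $\beta_2=1$. Convergence stops at Tseng's method on one side, but it continues beyond Korpelevich's method for all $\beta_2<2$. For the self-adaptive algorithm of [7], with the parameters tested there, the answer is different: neither weight may be negative.

When $\beta_1<0$, the distance to a solution can increase, so the usual contraction argument is not available. We first prove that the residual can never grow by more than a constant factor, and only then estimate distances. The closest earlier estimates are the proofs that the extragradient residual is monotone, given in [10] without constraints and in [11] with constraints. Our estimate combines projection inequalities from several iterations, in the spirit of the multiplier techniques of [12, 13].

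## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. We seek $u^*\in K$ such that
$$\langle T(u^*),v-u^*\rangle\ge0,\qquad\forall v\in K. \tag{1}$$
Throughout, $T:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz on the whole space, with $L>0$, and the solution set $S^*$ is nonempty. For $x\in K$ and $\rho>0$, put
$$N_K(x)=\{p:\langle p,v-x\rangle\le0\ \ \forall v\in K\},\qquad e(u,\rho)=u-P_K[u-\rho T(u)].$$
The following facts are standard; see, for example, [14].

**Lemma 1**

(a) *A point $x\in K$ equals $P_K(z)$ if and only if $z-x\in N_K(x)$. The map $P_K$ is nonexpansive, and $\|P_K(z)-v\|^2\le\|z-v\|^2-\|z-P_K(z)\|^2$ for $v\in K$.*

(b) *The residual $e(\cdot,\rho)$ is $(2+\rho L)$-Lipschitz and vanishes exactly on $S^*$.*

(c) *A point $u^*\in K$ belongs to $S^*$ if and only if $\langle T(v),v-u^*\rangle\ge0$ for all $v\in K$.*

The next lemma says that a monotone Lipschitz operator is almost affine on any segment where the monotonicity inequality is almost tight. It is an analogue of Zarantonello's inequality for nonexpansive maps [15].

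**Lemma 2** *Let $F$ be monotone and $h$-Lipschitz on $\mathbb R^n$, where $h>0$. For $x,y\in\mathbb R^n$ and $\lambda\in[0,1]$,*
$$\|(1-\lambda)F(x)+\lambda F(y)-F((1-\lambda)x+\lambda y)\|^2\le h\langle F(x)-F(y),x-y\rangle. \tag{2}$$

*Proof* Put $\bar x=(1-\lambda)x+\lambda y$, $\bar F=(1-\lambda)F(x)+\lambda F(y)$, $r=\bar F-F(\bar x)$ and $z=\bar x+r/(2h)$. By monotonicity,
$$
\begin{aligned}
0&\le(1-\lambda)\langle F(z)-F(x),z-x\rangle+\lambda\langle F(z)-F(y),z-y\rangle\\
&=\langle F(z)-\bar F,z-\bar x\rangle+\lambda(1-\lambda)\langle F(x)-F(y),x-y\rangle .
\end{aligned}
$$
The first term in the last line is at most $h\|z-\bar x\|^2-\langle r,z-\bar x\rangle=-\|r\|^2/(4h)$. Since $4\lambda(1-\lambda)\le1$, (2) follows. □

## 3 Algorithm and convergence results

**Algorithm 1**

Step 1. Choose $u^0\in K$, $\rho>0$ and $\beta_1,\beta_2\in\mathbb R$. Set $k=0$.

Step 2. Compute $\tilde u^k=P_K[u^k-\rho T(u^k)]$ and $d_1^k=u^k-\tilde u^k-\rho(T(u^k)-T(\tilde u^k))$.

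Step 3. Set
$$u^{k+1}=P_K[u^k-d^k],\qquad d^k=\beta_1d_1^k+\beta_2\rho T(\tilde u^k).$$
Increase $k$ by one and return to Step 2.

We call $(\beta_1,\beta_2)$ *admissible* if there is $h_0>0$ such that $e(u^k,\rho)\to0$ for every problem (1), in every dimension, and every $u^0\in K$, whenever $\rho L\le h_0$.

We write $F=\rho T$, $h=\rho L$, $\beta=\beta_1+\beta_2$, and assume $h\le1$. We also put
$$e_k=u^k-\tilde u^k,\quad w_k=u^{k+1}-u^k,\quad g_k=F(u^k),\quad\tilde g_k=F(\tilde u^k),\quad\nu_k=e_k-g_k .$$
Then $e_k=e(u^k,\rho)$, $\nu_k\in N_K(\tilde u^k)$, and
$$d_1^k=\tilde g_k+\nu_k,\qquad\|d_1^k-e_k\|\le h\|e_k\|,\qquad d^k=\beta\tilde g_k+\beta_1\nu_k=\beta d_1^k-\beta_2\nu_k. \tag{3}$$

For nonnegative weights the argument of [4, 7] applies. We recall it for completeness.

**Proposition 1** *If $\beta_1,\beta_2\ge0$ and $0<\beta<2$, then $(\beta_1,\beta_2)$ is admissible.*

*Proof* Let $u^*\in S^*$. The two expressions for $d^k$ in (3) give
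$$\langle d^k,\tilde u^k-u^*\rangle\ge0,\qquad\langle d^k,u^{k+1}-\tilde u^k\rangle\ge\beta\langle d_1^k,w_k+e_k\rangle .$$
By Lemma 1(a),
$$
\begin{aligned}
\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2&\ge\|w_k\|^2+2\langle d^k,u^{k+1}-u^*\rangle\\
&\ge2\beta\langle d_1^k,e_k\rangle-\beta^2\|d_1^k\|^2\\
&\ge\beta\big[2(1-h)-\beta(1+h)^2\big]\|e_k\|^2 .
\end{aligned}
$$
For small $h$ the bracket is positive, so $\sum\|e_k\|^2<\infty$. □

From here to the end of the proof of Theorem 2 we assume that
$$\beta_1<0,\qquad\beta_1+\beta_2\ge1,\qquad\beta_2<2. \tag{4}$$
The letters $c,C$ denote positive constants that depend only on $\beta_1,\beta_2$ and may change from line to line. "Small $h$" means that $h$ is below a constant of the same kind. Set
$$\tau=1/\beta,\qquad t=1/\beta_2,\qquad s=1-t,\qquad\mu=-\beta_1/\beta_2 .$$
By (4),
$$t=(1-\mu)\tau,\qquad\tfrac12<t<\tau\le1,\qquad0<\mu\le s<\tfrac12. \tag{5}$$
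Define
$$b_k=u^k+\tau w_k-\tilde u^k,\qquad q_k=\tau w_k-\mu b_k,\qquad V_k=\|q_k\|^2+\tfrac14\|b_k\|^2 .$$
The vector $p_{k+1}=(u^k-d^k-u^{k+1})/\beta_2$ belongs to $N_K(u^{k+1})$. From (3) and (5),
$$\nu_k=b_k-\tau w_k-g_k,\qquad p_{k+1}=-q_k-\mu g_k-(1-\mu)\tilde g_k. \tag{6}$$

We have $u^k-d^k=(\tilde u^k+\beta_2\nu_k)+(e_k-\beta d_1^k)$ and $P_K(\tilde u^k+\beta_2\nu_k)=\tilde u^k$. Hence $\|u^{k+1}-\tilde u^k\|\le C\|e_k\|$. Together with Lemma 1(b) and the identity $e_k=(1-\mu)b_k-q_k$, this gives
$$\|w_k\|+\|b_k\|+\|e_{k+1}\|\le C\|e_k\|,\qquad c\|e_k\|^2\le V_k\le C\|e_k\|^2. \tag{7}$$
Consequently, for $k\ge1$,
$$\|p_{k+1}-p_k+q_k-q_{k-1}\|\le Ch\|e_{k-1}\|. \tag{8}$$

For $k\ge1$ introduce the nonnegative numbers
$$D_k^+=-\langle p_k,w_k\rangle,\qquad D_k^-=\langle p_{k+1},w_k\rangle,\qquad D_k=D_k^++D_k^-,$$
and put
$$\Delta_k=w_k-w_{k-1},\qquad E_k=\|\Delta_k\|^2+\|b_k\|^2+D_k .$$
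Since $\tau\le1$, the point $u^k+\tau w_k$ lies in $K$. Moreover,
$$b_k=(u^k-\tilde u^k)+\tau w_k=(u^{k+1}-\tilde u^k)-(1-\tau)w_k .$$
The definition of the normal cone therefore yields
$$\langle\nu_k,b_k\rangle\le0,\qquad\langle p_k,b_k\rangle\ge-\tau D_k^+,\qquad\langle p_{k+1},b_k\rangle\ge-(1-\tau)D_k^-. \tag{9}$$

Our first estimate uses only the Lipschitz continuity of $T$.

**Lemma 3** *For $k\ge1$,*
$$V_k+cE_k\le(1+Ch)V_{k-1}. \tag{10}$$

*Proof* By (6), $\nu_k-p_{k+1}=(1-\mu)(b_k-g_k+\tilde g_k)$. Take the inner product with $b_k$, and use (9) and $1-\tau<(1-\mu)\tau$. This gives
$$\|b_k\|^2\le\tau D_k+ChV_{k-1}. \tag{11}$$
Since $\tau D_k=\langle p_{k+1}-p_k,q_k+\mu b_k\rangle$, it follows from (8) that
$$2\tau D_k+\|q_k\|^2-\|q_{k-1}\|^2+\|q_k-q_{k-1}\|^2+2\mu\langle q_k-q_{k-1},b_k\rangle\le ChV_{k-1}.$$
As $\mu<1/2$, the last term on the left is at least $-\frac12\|q_k-q_{k-1}\|^2-\frac12\|b_k\|^2$. Adding (11), we obtain
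$$V_k+\tau D_k+\tfrac12\|q_k-q_{k-1}\|^2+\tfrac14\big(\|b_k\|^2+\|b_{k-1}\|^2\big)\le(1+Ch)V_{k-1}.$$
Finally, $\tau\Delta_k=q_k-q_{k-1}+\mu(b_k-b_{k-1})$, and (10) follows. □

The factor $1+Ch$ still allows exponential growth. To remove it we sum by parts, and the following notation keeps track of the boundary terms. A real sequence $r_k$ is called *negligible* if there are $C$ and an integer $\ell\ge3$, depending only on the weights, such that for all $k\ge\ell$,
$$|r_k|\le C\Big(hV_{k-\ell}+\sqrt{V_{k-\ell}\bar E_k}\Big),\qquad\text{where }\bar E_k=\sum_{i=k-\ell+1}^{k+\ell}E_i. \tag{12}$$
By (10), $\bar E_k\le CV_{k-\ell}$, and $\ell$ may be enlarged. Hence linear combinations and fixed index shifts of negligible sequences are negligible. Put
$$f_k=g_{k+1}-g_k,\qquad M_k=\langle f_k,w_k\rangle\in[0,h\|w_k\|^2].$$
Then $D_k^\pm$ and $M_k$ are negligible. So is the inner product of $\Delta_{k+i}$ or $b_{k+i}$ with any of $\Delta_k,b_k,w_k,f_k$, for fixed $i$.

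We write $X_k\simeq Y_k$ if $X_k=Y_k+r_{k-1}-r_k$ for all $k>\ell$, with a negligible $r_k$. We write $X_k\preceq Y_k$ if the same holds with $\le$. In these relations the index of a negligible term may be shifted freely.

Finally, let
$$\kappa_0=1-\tfrac34s,\quad\kappa_1=\tfrac12s,\quad\kappa_2=\tfrac14s,\qquad W_k=\kappa_0w_k+\kappa_1w_{k-1}+\kappa_2w_{k-2}.$$

**Lemma 4** *For small $h$ there is a negligible sequence $r_k$ such that*
$$H_k=\tfrac\tau2\|w_k\|^2+\langle p_{k+1},W_k\rangle+r_k$$
*satisfies $H_k+cE_k\le H_{k-1}$ for all $k>\ell$.*

*Proof* We proceed in four steps.

*Step 1: the deviation of $F$ from an affine map.* Put
$$G_{k+1}=sg_k+tg_{k+1},\qquad\Gamma_k=f_k-f_{k-1},\qquad\xi_k=(1-\mu)\big(\tilde g_k-(1-\tau)g_k-\tau g_{k+1}\big).$$
Then (6) becomes
$$p_{k+1}=-\tau w_k+\mu b_k-G_{k+1}-\xi_k. \tag{13}$$
Lemma 2 on the segment $[u^k,u^{k+1}]$ gives $\|\xi_k\|\le h\|b_k\|+\sqrt{hM_k}$.

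The midpoint of $[u^{k-1},u^{k+1}]$ is $u^k+\Delta_k/2$, and
$$\langle g_{k+1}-g_{k-1},u^{k+1}-u^{k-1}\rangle=2M_k+2M_{k-1}-\langle\Gamma_k,\Delta_k\rangle .$$
Lemma 2 on this segment therefore gives
$$\|\Gamma_k\|^2\le16h(M_k+M_{k-1})+8h\|\Gamma_k\|\|\Delta_k\|+2h^2\|\Delta_k\|^2 .$$
With $Z_k=\sum_{i=k-2}^k(\|\Delta_i\|^2+\|b_i\|^2+M_i)$, we conclude that
$$\|\xi_k\|+\|\xi_{k-1}\|+\|\Gamma_k\|\le C\sqrt{hZ_k}. \tag{14}$$
Below, $\varepsilon_k$ denotes any quantity with $|\varepsilon_k|\le C\sqrt h\,Z_k$.

*Step 2: a combination of projection inequalities.* Define
$$z_k=W_k-W_{k-1}=\kappa_0\Delta_k+\kappa_1\Delta_{k-1}+\kappa_2\Delta_{k-2},$$
$$X_k=-\langle p_k,z_k\rangle,\qquad Y_k=\frac{\mu}{\tau t}\langle tp_k+sp_{k+1}-\nu_k,b_k\rangle .$$
We have
$$z_k=\kappa_0(u^{k+1}-u^k)+(1-\tfrac32s)(u^{k-1}-u^k)+\tfrac s4(u^{k-3}-u^k).$$
Since $p_k\in N_K(u^k)$ and $s<1/2$, it follows that $X_k\ge\frac58D_k^++\frac14D_{k-1}^-$. By (9),
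$$Y_k\ge-\mu D_k^+-\tfrac st\,\mu(\beta-1)D_k^- .$$
Here $s<t$. Also $\beta=(1-\mu)\beta_2<2(1-\mu)$, so $\mu(\beta-1)\le\mu(1-2\mu)\le1/8$. Therefore
$$\tfrac18D_k\preceq X_k+Y_k. \tag{15}$$

*Step 3: expansion of $X_k$ and $Y_k$.* By (13) and (14),
$$X_k=\tau\langle w_{k-1},z_k\rangle-\mu\langle b_{k-1},z_k\rangle+\langle G_k,z_k\rangle+\varepsilon_k. \tag{16}$$
Put $\delta_k=\Delta_{k+1}-\Delta_k$. For the first term we use
$$
\begin{aligned}
\langle w_{k-1},\Delta_k\rangle&=\tfrac12\big(\|w_k\|^2-\|w_{k-1}\|^2-\|\Delta_k\|^2\big),\\
\langle w_{k-1},\Delta_{k-1}\rangle&\simeq\langle w_k,\Delta_k\rangle=\langle w_{k-1},\Delta_k\rangle+\|\Delta_k\|^2,\\
\langle w_{k-1},\Delta_{k-2}\rangle&\simeq\langle w_{k+1},\Delta_k\rangle\simeq\langle w_{k-1},\Delta_k\rangle+2\|\Delta_k\|^2-\tfrac12\|\delta_k\|^2 .
\end{aligned}
$$
Since $\kappa_0+\kappa_1+\kappa_2=1$ and $\kappa_1+2\kappa_2=s$, these give
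$$\langle w_{k-1},z_k\rangle\simeq\tfrac12\big(\|w_k\|^2-\|w_{k-1}\|^2\big)-(\tfrac12-s)\|\Delta_k\|^2-\tfrac s8\|\delta_k\|^2. \tag{17}$$

For the third term in (16), note that
$$G_{k+1}-G_k=f_k-s\Gamma_k,\qquad W_k=w_k-\tfrac34s\Delta_k-\tfrac14s\Delta_{k-1}.$$
By (14),
$$\langle f_k,\Delta_{k-1}\rangle=\langle f_{k-1},\Delta_{k-1}\rangle+\varepsilon_k,\qquad\langle\Gamma_k,w_k\rangle+\langle f_k,\Delta_k\rangle=M_k-M_{k-1}+\varepsilon_k .$$
Hence
$$\langle G_{k+1}-G_k,W_k\rangle\simeq M_k-s\big(\langle\Gamma_k,w_k\rangle+\langle f_k,\Delta_k\rangle\big)+\varepsilon_k\simeq M_k+\varepsilon_k,$$
and so
$$\langle G_k,z_k\rangle\simeq\langle G_{k+1},W_k\rangle-\langle G_k,W_{k-1}\rangle-M_k+\varepsilon_k. \tag{18}$$

Next, $tG_k+sG_{k+1}=g_k+st\Gamma_k$. By (6) and (13),
$$tp_k+sp_{k+1}-\nu_k=\tau t\Delta_k-(1-\mu)b_k-\mu t(b_k-b_{k-1})-st\Gamma_k-t\xi_{k-1}-s\xi_k .$$
It follows that
$$Y_k\simeq\mu\langle b_k,\Delta_k\rangle-\frac\mu{\tau^2}\|b_k\|^2-\frac{\mu^2}{2\tau}\|b_{k+1}-b_k\|^2+\varepsilon_k. \tag{19}$$
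Since $z_{k+1}-\Delta_k=\kappa_0\delta_k-\kappa_2\delta_{k-1}$, the two mixed terms in (16) and (19) satisfy
$$\mu\langle b_k,\Delta_k\rangle-\mu\langle b_{k-1},z_k\rangle\simeq-\mu\langle\kappa_0b_k-\kappa_2b_{k+1},\delta_k\rangle .$$
Put $J_k=-\frac\tau2\|w_k\|^2-\langle G_{k+1},W_k\rangle$. Collecting (15)–(19), we obtain
$$\tfrac18D_k+M_k\preceq J_{k-1}-J_k+Q_k+\varepsilon_k, \tag{20}$$
where
$$
\begin{aligned}
Q_k={}&-\tau(\tfrac12-s)\|\Delta_k\|^2-\frac{\tau s}8\|\delta_k\|^2-\frac\mu{\tau^2}\|b_k\|^2\\
&-\frac{\mu^2}{2\tau}\|b_{k+1}-b_k\|^2-\mu\langle\kappa_0b_k-\kappa_2b_{k+1},\delta_k\rangle .
\end{aligned}
$$

*Step 4: the sign of $Q_k$.* Since $\kappa_0-\kappa_2=t$, the last term of $Q_k$ is at most
$$\frac\tau{16}\|\delta_k\|^2+\frac{4\mu^2}\tau\|\kappa_0b_k-\kappa_2b_{k+1}\|^2\simeq\frac\tau{16}\|\delta_k\|^2+\frac{4\mu^2}\tau\Big(t^2\|b_k\|^2+\kappa_0\kappa_2\|b_{k+1}-b_k\|^2\Big).$$
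By (5), we have $4\kappa_0\kappa_2\le s<1/2$ and $4\mu t^2\le4s(1-s)^2\le16/27$. Moreover,
$$\Big(\frac\tau{16}-\frac{\tau s}8\Big)\|\delta_k\|^2=\frac\tau8(\tfrac12-s)\|\delta_k\|^2\preceq\frac\tau2(\tfrac12-s)\|\Delta_k\|^2 .$$
Thus
$$Q_k\preceq-\frac\tau2(\tfrac12-s)\|\Delta_k\|^2-\frac\mu3\|b_k\|^2 .$$
Also $\varepsilon_k\preceq C\sqrt h(\|\Delta_k\|^2+\|b_k\|^2+M_k)$, so for small $h$ this error is absorbed in (20). We conclude that $cE_k\preceq J_{k-1}-J_k$.

Finally, (13) gives
$$J_k=\tfrac\tau2\|w_k\|^2+\langle p_{k+1},W_k\rangle+\tau\langle w_k,W_k-w_k\rangle+\langle\xi_k-\mu b_k,W_k\rangle .$$
The last two terms are negligible, because $W_k-w_k$ is a combination of $\Delta_k,\Delta_{k-1}$ and $\|\xi_k\|\le Ch\|e_k\|$. This proves the lemma. □

The following theorem takes the place of the contraction property.

**Theorem 1** *Assume (4), and let $\rho L$ be small. Then, for every $j\ge0$,*
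$$\sup_{k\ge j}\|e_k\|^2+\sum_{k>j}E_k\le C\|e_j\|^2. \tag{21}$$

*Proof* Since $\kappa_0\ge\kappa_1\ge\kappa_2\ge0$, the vector $W_k$ is a nonnegative combination of the vectors $u^{k+1}-u^i$ with $k-2\le i\le k$. For these $i$,
$$0\le\langle p_{k+1},u^{k+1}-u^i\rangle\le\langle p_{k+1}-p_i,u^{k+1}-u^i\rangle\le CV_{k-3},$$
by (7) and (8). Hence
$$\langle p_{k+1},W_k\rangle\ge0,\qquad|H_k|\le CV_{k-\ell}\qquad(k\ge\ell). \tag{22}$$

Let $k\ge j+\ell$ and suppose that $V_{k+\ell}\ge V_{k-\ell}$. Summing (10) from $k-\ell+1$ to $k+\ell$ gives $\bar E_k\le ChV_{k-\ell}$. In addition, $V_{k-\ell}\le V_{k+\ell}\le CV_k$. By (12),
$$|r_k|+\|b_k\|^2\le C\sqrt h\,V_k .$$
Since $V_k\le C(\|w_k\|^2+\|b_k\|^2)$, we obtain $H_k\ge cV_k$ for small $h$. Lemma 4 and (22) now give
$$V_{k+\ell}\le CH_k\le CH_{j+\ell}\le CV_j .$$
In all cases, therefore,
$$V_{k+\ell}\le\max\{V_{k-\ell},\,CV_j\}\qquad(k\ge j+\ell).$$
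By (10), $V_i\le CV_j$ for $j\le i<j+2\ell$. Induction gives $\sup_{k\ge j}V_k\le CV_j$.

It follows from (22) that $|H_k|\le CV_j$ for all $k\ge j+\ell$. Summing the inequality of Lemma 4 yields $\sum_{k>j+\ell}E_k\le CV_j$. The remaining $\ell$ terms are bounded by (10), and (7) completes the proof. □

We next estimate the distance $R_k=\operatorname{dist}(u^k,S^*)$.

**Lemma 5** *For small $h$ and all $k\ge1$,*
$$R_{k+1}^2+c\|e_k\|^2\le R_k^2+CR_k\|b_k\|+CE_k. \tag{23}$$

*Proof* Let $u^*$ be a solution nearest to $u^k$, and put
$$z=u^k+tw_k=u^{k+1}-sw_k=\tilde u^k+b_k-\mu\tau w_k .$$
By $p_{k+1}\in N_K(u^{k+1})$ and Lemma 1(c),
$$
\begin{aligned}
\langle p_{k+1},z-u^*\rangle&\ge-sD_k^-,\\
\mu\langle g_k,z-u^*\rangle&\ge\mu t\langle g_k,w_k\rangle,\\
(1-\mu)\langle\tilde g_k,z-u^*\rangle&\ge(1-\mu)\langle\tilde g_k,b_k\rangle-\mu t\langle\tilde g_k,w_k\rangle .
\end{aligned}
$$
By (3) and (9), $\langle\tilde g_k,b_k\rangle\ge\langle d_1^k,b_k\rangle\ge-2\|e_k\|\|b_k\|$. Adding the three inequalities and using (6), we get
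$$\langle\tau w_k-\mu b_k,z-u^*\rangle\le D_k+Ch\|e_k\|^2+C\|e_k\|\|b_k\| .$$
Now $\|z-u^*\|\le R_k+C\|e_k\|$ and
$$2\langle w_k,z-u^*\rangle=\|u^{k+1}-u^*\|^2-R_k^2+(2t-1)\|w_k\|^2 .$$
We have $2t>1$ and $\tau^2\|w_k\|^2\ge\frac12\|e_k\|^2-\|b_k\|^2$. Applying Young's inequality to $\|e_k\|\|b_k\|$ and taking $h$ small gives (23). □

**Theorem 2** *Assume (4). There are $h_0,C>0$, depending only on $\beta_1,\beta_2$, such that the following hold for Algorithm 1 whenever $\rho L\le h_0$.*

(i) *$e(u^k,\rho)\to0$. In particular, every cluster point of $\{u^k\}$ solves (1).*

(ii) *For $0\le j\le N$,*
$$\|e(u^N,\rho)\|\le\frac{C}{\sqrt{N-j+1}}\max_{j\le i\le N}\operatorname{dist}(u^i,S^*).$$

(iii) *If $S^*$ is bounded, then $\operatorname{dist}(u^k,S^*)\to0$ and $\|e(u^k,\rho)\|=o(k^{-1/2})$.*

(iv) *Suppose that there are $\eta,\Lambda>0$ such that $\operatorname{dist}(u,S^*)\le\Lambda\|e(u,\rho)\|$ for all $u\in K$ with $\|e(u,\rho)\|\le\eta$. Then $\{u^k\}$ converges R-linearly to a solution.*

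*Proof* (i) By (21), $\sum\|b_k\|^2<\infty$. Hence $B_N=\sum_{k=1}^N\|b_k\|=o(\sqrt N)$. Let $\bar R_N=\max_{1\le k\le N}R_k$. Summing (23) gives $\bar R_N^2\le O(1)+C\bar R_NB_N$, so $\bar R_N=o(\sqrt N)$. Using (21) and summing (23) again,
$$N\|e_N\|^2\le C\sum_{k=1}^N\|e_k\|^2\le O(1)+C\bar R_NB_N=o(N).$$
The assertion about cluster points follows from Lemma 1(b).

(ii) Since the algorithm can be restarted at $u^j$, we may take $j=0$. Put $R=\max_{i\le N}R_i$ and $A=\max_{k\le N}(k+1)\|e_k\|^2$. By Lemma 1(b), $\|e_k\|\le3R$ for $k\le N$. For $1\le k\le N$, let $m=\lfloor k/2\rfloor$. Summing (23) from $m+1$ to $k$ and using (21), we obtain
$$(k-m)\|e_k\|^2\le C\big(R^2+R\sqrt{k-m}\,\|e_m\|+\|e_m\|^2\big).$$
Since $(k+1)/4\le k-m\le m+1$, this implies $A\le C(R^2+R\sqrt A)$. Hence $A\le CR^2$.

(iii) By monotonicity and (3), for $v\in K$,
$$\langle F(v),v-\tilde u^k\rangle\ge\langle\tilde g_k,v-\tilde u^k\rangle\ge\langle d_1^k,v-\tilde u^k\rangle, \tag{24}$$
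and $d_1^k\to0$ by (i). Suppose that $\|\tilde u^k\|\to\infty$ along a subsequence. Fix $u^*\in S^*$ and $r>0$, and put $\lambda_k=r/\|\tilde u^k-u^*\|$. Along a further subsequence, $u^*+\lambda_k(\tilde u^k-u^*)$ converges to a point $x\in K$ with $\|x-u^*\|=r$.

Multiply (24) by $\lambda_k$, add $(1-\lambda_k)\langle F(v),v-u^*\rangle\ge0$, and pass to the limit. We get $\langle F(v),v-x\rangle\ge0$ for all $v\in K$, so $x\in S^*$. As $r$ is arbitrary, this contradicts the boundedness of $S^*$. Thus the iterates are bounded, and (i) gives $R_k\to0$. The rate follows from (ii) with $j=\lfloor N/2\rfloor$.

(iv) By (i) and (21), for all large $j$ and all $i\ge j$ we have $R_i\le C\Lambda\|e_j\|$. By (ii), there is a fixed integer $m$ such that $\|e_{j+m}\|\le\frac12\|e_j\|$ for all large $j$. Thus $e_k\to0$ R-linearly. Since $\|u^{k+1}-u^k\|\le C\|e_k\|$, the iterates converge R-linearly, and their limit is a solution by (i). □

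The error bound in (iv) holds, for example, when $T$ is affine and $K$ is a polyhedron [16].

We can now answer the question raised in the introduction.

**Theorem 3** *Let $\beta_1+\beta_2\ge1$. Then $(\beta_1,\beta_2)$ is admissible if and only if*
$$\beta_1+\beta_2<2\qquad\text{and}\qquad0\le\beta_2<2 .$$
*Every other pair with $\beta_1+\beta_2\ge1$ fails, for arbitrarily small $\rho L$, on a planar problem with an affine operator and a polyhedral feasible set.*

*Proof* Sufficiency follows from Proposition 1 if $\beta_1\ge0$, and from Theorem 2(i) if $\beta_1<0$. The failures are given in Examples 1–3 below. □

**Remark 1** Lemma 2 evaluates $F$ at a point that may lie outside $K$. This is why we assume monotonicity and Lipschitz continuity on $\mathbb R^n$. For $\beta_1<0$, we have proved convergence of the whole sequence only when the solution is unique or the error bound holds. We have not determined the best value of $h_0$, or which negative values of $\beta_1$ are admissible when $0<\beta_1+\beta_2<1$.

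## 4 Examples

We identify $\mathbb R^2$ with $\mathbb C$ and take $\rho=1$. The first three examples complete the proof of Theorem 3.

**Example 1** Let $\beta\ge2$, $K=\mathbb C$ and $T(x)=i\omega x$ with $\omega>0$. Then $u^{k+1}=(1-\beta\omega^2-i\beta\omega)u^k$. The squared modulus of this factor is $1+\beta(\beta-2)\omega^2+\beta^2\omega^4>1$. Hence the residual diverges whenever $u^0\ne0$.

**Example 2** Let $\beta>0$ and $\beta_2<0$, so that $\beta_1>0$. Choose $a>1$ with $\beta_1+a\beta_2<0$, and put
$$T\equiv(a,1),\quad u^0=(1,0),\quad\nu=(1-a,-1),\quad p=-(\beta_1+a\beta_2,\ \beta_2),$$
$$K=\{x:\langle\nu,x\rangle\le0,\ \langle p,x-u^0\rangle\le0\}.$$
The operator is $L$-Lipschitz for every $L>0$, and both $0$ and $u^0$ lie in $K$. Since $-\beta(a,1)=\beta_1\nu+p$, the function $\langle(a,1),x\rangle$ is bounded below on the polyhedron $K$. It therefore attains its minimum, and $S^*\ne\emptyset$.

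We have $\tilde u^0=P_K(\nu)=0$ and $d^0=-p$. Thus $u^1=P_K(u^0+p)=u^0$, and $\|e_k\|=1$ for all $k$.

**Example 3** Let $\beta\ge1$ and $\beta_2\ge2$. For $N\ge3$ put $\varphi=\pi/N$ and $\zeta=\cos\varphi-i\sin\varphi$. Let $K$ be the regular polygon with vertices $\zeta^{2j}$, and let
$$T(x)=i\omega x,\qquad\omega=\frac2\beta\tan\varphi,\qquad u^0=1 .$$
The origin is a solution. Put
$$w=\zeta^2-1=-2i\zeta\sin\varphi,\qquad\nu=\omega\zeta\sin\varphi .$$
The vector $\nu$ is an outer normal to the edge $[1,\zeta^2]$, and direct calculation gives
$$-i\omega-w/\beta=\nu,\qquad i\omega w=2\nu .$$
The point $1+w/\beta$ lies on this edge. Hence $\tilde u^0=1+w/\beta$ and $\nu_0=\nu$. By (3),
$$u^0-d^0-\zeta^2=-w-\beta i\omega-i\omega w-\beta_1\nu=(\beta_2-2)\nu\in N_K(\zeta^2).$$
So $u^1=\zeta^2$, and by symmetry $u^k=\zeta^{2k}$. The iterates run around the polygon with a residual of constant positive norm. Moreover, $L=\omega\to0$ as $N\to\infty$.

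The next example shows that Theorem 2 cannot be obtained from Fejér monotonicity.

**Example 4** Let $\beta>0$, $\beta_1<0$ and $\omega>0$. On $\mathbb C\times\mathbb R$ take $T(x,r)=(i\omega x,0)$ and $u^0=(1,0)$. The points $1$, $y=1-i\omega$ and $x^+=1-\beta\omega^2-i\beta\omega$ are not collinear. Choose $a\in\mathbb C$ with $\langle a,1-y\rangle<0$ and $\langle a,x^+-y\rangle<0$, and let
$$K=\{(x,r):\langle a,x-y\rangle+r\le-\eta\},\qquad\eta>0 .$$
Then $\nu_0=\eta(a,1)/(1+|a|^2)$, and $u^0-d^0\to(x^+,0)$ as $\eta\to0$. For small $\eta$, both $u^0$ and $u^0-d^0$ therefore lie in $K$, and the last coordinate of $u^1$ is $-\beta_1\eta/(1+|a|^2)>0$. For all large $r$, the point $(0,-r)$ is a solution and is farther from $u^1$ than from $u^0$.

We finally consider the self-adaptive algorithm of [7], which starts with $\rho_0=1$. As long as $\rho_k=1$, it computes from $u=u^k$
$$\tilde u=P_K[u-T(u)],\qquad\bar u=P_K[\tilde u-T(\tilde u)],$$
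$$d_1=\tilde u-\bar u-(T(\tilde u)-T(\bar u)),\qquad d=\beta_1d_1+\beta_2T(\bar u),$$
and the ratios
$$r_1=\frac{|\langle\tilde u-\bar u,T(u)-T(\tilde u)\rangle-\langle u-\bar u,T(\tilde u)-T(\bar u)\rangle|}{\|\tilde u-\bar u\|^2},\qquad r_2=\frac{\|T(\tilde u)-T(\bar u)\|}{\|\tilde u-\bar u\|}.$$
With the parameters of the experiments in [7], the value $\rho_k=1$ is accepted and retained if
$$r_1\le0.95^2,\qquad0.3<r_2<0.95. \tag{25}$$
The next iterate is $P_K[u-\gamma\alpha d]$, where $\gamma\in(0,2)$ and $\alpha$ is given by one of two rules. The first is
$$\alpha_1=\frac{\langle u-\bar u,d_1\rangle}{\beta\|d_1\|^2}.$$
The second, $\alpha_2$, maximizes over $(0,m_1\alpha_1]$ a concave function with derivative $2\langle P_K[u-\alpha d]-\bar u,d\rangle$, where $m_1\ge1$. We set the stopping tolerance to zero.

**Proposition 2** *Let $\beta_1+\beta_2>0$, and suppose that one of the weights is negative. There are a solvable monotone Lipschitz problem in dimension at most three and a starting point for which the algorithm just described has $\rho_k\equiv1$, while $\|e(u^k,1)\|$ and $\|e(\tilde u^k,1)\|$ are positive constants. If $\beta_1<0$, this holds for either step rule and any given $\gamma$ and $m_1$. If $\beta_2<0$, it holds for arbitrary nonnegative step lengths.*

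*Proof* Scaling both weights only rescales the steps, so we may assume $\beta=1$.

Suppose first that $\beta_2<0$. Choose $\sigma>0$ with $3\sigma^2<-\beta_2$, and take
$$T(x)=x/2,\qquad u=(4\sigma,2),\qquad K=\{x:x_2\ge1,\ \langle(\sigma,\beta_2),x-u\rangle\ge0\}.$$
The point of least norm in $K$ is a solution. We find $\tilde u=(2\sigma,1)$, $\bar u=(\sigma,1)$, $r_1=r_2=1/2$ and $d=(\sigma,\beta_2)/2$. Since $-d\in N_K(u)$, no nonnegative step moves $u$.

Now let $\beta_1=-\epsilon<0$. Put $\delta=1/(4+2\epsilon)<1/4$, and on $\mathbb C\times\mathbb R$ define
$$T(x,r)=\big(i\omega x,\ -2\delta+(2+\epsilon)\max\{r-2\delta,0\}\big).$$
This operator is monotone and Lipschitz. It vanishes at a point $(0,r^*)$ with $2\delta<r^*<3\delta$, and $r^*$ does not depend on $\omega$. For $\sigma\in[0,2/\epsilon]$ and small $\omega>0$, put $\chi=(1-i\omega)^2/\omega$ and
$$K=\big\{(x,r):\ \sigma\omega^2|\chi|\big(|x|-(1-\sigma\omega^2)|\chi|\big)+\delta(r-3\delta)\le0\big\}.$$
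All limits below are taken as $\omega\to0$ and are uniform in $\sigma$. For small $\omega$, the convex set $K$ contains every point with $|x|\le1/\omega+1$ and $r\le r^*$. In particular, it contains the solution $(0,r^*)$.

Start from $u=(1/\omega,0)$. Then
$$\tilde u=\big((1-i\omega)/\omega,\,2\delta\big),\qquad\bar u=\big((1-\sigma\omega^2)\chi,\,3\delta\big),$$
because $\nu=\tilde u-T(\tilde u)-\bar u=(\sigma\omega^2\chi,\delta)$ is an outer normal to $K$ at $\bar u$. We have
$$u-\bar u\to(2i,-3\delta),\qquad\tilde u-\bar u\to(i,-\delta),$$
$$T(u)-T(\tilde u)\to0,\qquad T(\tilde u)-T(\bar u)\to(0,-\tfrac12).$$
Hence $r_1\to3\delta/(2+2\delta^2)$ and $r_2\to1/(2\sqrt{1+\delta^2})$, so (25) holds for small $\omega$.

Furthermore, $d=T(\bar u)-\epsilon\nu=(d',0)$, where $d'=i+(2-\epsilon\sigma)\omega+O(\omega^2)$. For $0\le\lambda\le5$ this gives
$$|1/\omega-\lambda d'|^2-1/\omega^2=\lambda(\lambda-4+2\epsilon\sigma)+O(\omega). \tag{26}$$
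In particular, $u-\lambda d\in K$ for these $\lambda$. Consequently,
$$\alpha_1\to\frac{2-3\delta(\frac12-\delta)}{1+(\frac12-\delta)^2}\in(1,2),\qquad\alpha_2=\min\Big\{m_1\alpha_1,\frac{\langle u-\bar u,d\rangle}{\|d\|^2}\Big\},$$
and the last quotient tends to $2$.

For either rule, $\lambda=\gamma\alpha$ is therefore continuous in $\sigma$ and tends to a number in $(0,4)$. Fix a small $\omega$. The expression (26) is negative at $\sigma=0$ and positive at $\sigma=2/\epsilon$, so it vanishes for some $\sigma$. For this value, the next iterate is obtained from $u$ by a rotation about the $r$-axis. Such rotations preserve $K$ and commute with $T$. Every later iteration is thus a rotated copy of the first, and both residual norms are positive constants. □

**Remark 2** In the last example $\rho_kL\ge2+\epsilon$, but the tests (25) use only differences between the three points $u$, $\tilde u$ and $\bar u$, and they do not detect this. Since $\inf_k\rho_k=1$ in both examples, the convergence theorem of [7] needs $\beta_1,\beta_2\ge0$ as a hypothesis.
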